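# The Limit Law of the Self-Organisation Time in the One-Dimensional SOM with a Reduced Width Neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flanagan showed that a one-dimensional SOM with $N$ neurons and neighbourhood width above $N/2$ organises within some finite time with some positive probability. We determine how long organisation takes when the width is any fixed fraction of $N$. The neighbourhood has a fixed smooth profile whose relative rate of decrease is bounded below away from its centre. Suppose that the neighbourhood has no jump at its edge, the gain is constant, the input density is bounded, and the initial weights are independent with a common non-degenerate law. Then the organisation time is $\lambda_*^{-1}\log N$, with fluctuations of exact order $\sqrt{\log N}$. We identify $\lambda_*$ and the limit law, which is that of a maximum of Gaussian variables. To this order no initial state is slower. We also allow a jump, gains varying in a compact part of $(0,1)$, and any input law with uncountable support. In that setting the worst-case mean time is $O(\log N)$ if and only if the width is at least a fixed fraction of $N$.

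## 1 Introduction

In one dimension, Kohonen's Self-Organising Map (SOM) [12] sorts the weights of a chain of neurons. Cottrell and Fort [3] proved this for uniform inputs and nearest neighbours. Bouton and Pagès [2] and Sadeghi [13] treated more general inputs, and Erwin, Obermayer and Schulten [7] considered decreasing neighbourhoods. A survey is given in [4].

The closest work is that of Flanagan. After treating the case in which every neuron is always updated [8], he considered a width $W>N/2$ and inputs charging three separated intervals [9]. His theorem gives $T<\infty$ and $\delta>0$ such that the weights are organised by time $T$ with probability at least $\delta$. Smaller widths are treated in [10], under further conditions on the support.

These results concern a fixed network. The organisation time is known to vary greatly with the neighbourhood [6], but we know of no published result on its asymptotic law as $N$ grows. Theorem 1 below finds this law, and so gives the asymptotically best $T$ for each $\delta$. Theorem 2 holds under weaker assumptions and gives $T=O(\log N)$ with $\delta$ independent of $N$.

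The weights are $\mathbf X=(x_1,\dots,x_N)\in[0,1]^N$. The inputs $\omega(t)$ are independent, with law $P$ on $[0,1]$. The winner $v(t)$ minimises $|x_i(t)-\omega(t)|$, ties being settled by any fixed rule, and

$$x_i(t+1)=x_i(t)+a_i(t)\,(\omega(t)-x_i(t)),\qquad a_i(t)=\alpha(t)\,h(i,v(t)).\tag{1}$$

The following assumptions hold throughout.

- The gains are deterministic, with $0<\alpha_m\le\alpha(t)\le\alpha_M<1$.
- The width satisfies $1\le W\le N-1$. We have $h(i,v)=H(|i-v|/(W+1))$ for $|i-v|\le W$, and $h(i,v)=0$ otherwise.
- The profile $H\in C^1[0,1]$ satisfies $H(0)=1$, $H>0$ on $[0,1)$, and $\sup_{\theta\le s<1}H'(s)/H(s)<0$ for every $\theta\in(0,1)$.

Triangular, parabolic and truncated Gaussian profiles qualify. For given $N$ and $W$, every neighbourhood with $h(v,v)=1$ that is strictly decreasing on its range comes from some such $H$.

The *dose* of neuron $i$ is

$$S_i(t)=-\sum_{u<t}\log(1-a_i(u)).$$

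It grows by at most $b=-\log(1-\alpha_M)$ per step. We put $S(t)=\min_iS_i(t)$.

Section 2 states the theorems, and Sections 3 and 4 prove the lemmas behind them. Two elementary propositions are in the Appendix.

## 2 Two Theorems for Self-Organisation

Let $A$ be the absorbing set of strictly monotone weight vectors, $\tau_A$ its first entry time, and $\pi_{\mathbf x}$ the law of the process started at $\mathbf x$.

The limit is described by a chain with a continuum of neurons. For a constant gain $\alpha$ and a relative width $\rho\in(0,1]$, put

$$\bar h(r)=H(\min(r/\rho,1)),\qquad g(r)=-\log(1-\alpha\bar h(r)).$$

A state is a non-decreasing function $y:[0,1]\to[0,1]$. Its winner and its update are

$$V(y,\omega)=\mathrm{Leb}\{s:y(s)<\omega\},\qquad y^{\rm new}(s)=y(s)+\alpha\bar h(|s-V|)(\omega-y(s)).\tag{2}$$

By Lemma 7, the winners forget the initial state and approach a stationary sequence $(V_t)$. Define

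$$\lambda(s)=\mathbb E\,g(|s-V_0|),\qquad \lambda_*=\min_{[0,1]}\lambda,\qquad \mathcal M=\{s:\lambda(s)=\lambda_*\}.$$

Let $Z$ be the continuous centred Gaussian process on $[0,1]$ with covariance

$$\mathbb E\,Z(s)Z(s')=\sum_{t\in\mathbb Z}\mathrm{Cov}\big(g(|s-V_0|),\,g(|s'-V_t|)\big).$$

**Theorem 1** *Let the gain be constant, let $P$ have a bounded density, and let $W=\rho N+O(1)$ with $0<\rho\le1$. Assume that $H(1)=0$, or that $W=N-1$ for all $N$. Then $\lambda_*>0$ and every $Z(s)$ has positive variance. Put $Y=\lambda_*^{-3/2}\max_{s\in\mathcal M}Z(s)$.*

*(a) Let the initial weights be independent of each other and of the inputs, with a fixed common law that is not a point mass. Then, as $N\to\infty$,*

$$\frac{\tau_A-\lambda_*^{-1}\log N}{\sqrt{\log N}}\ \longrightarrow\ Y\quad\text{in distribution.}$$

*(b) For every real $u$,*

$$\liminf_{N\to\infty}\ \inf_{\mathbf x}\ \pi_{\mathbf x}\big(\tau_A\le\lambda_*^{-1}\log N+u\sqrt{\log N}\big)\ \ge\ \Pr(Y<u).$$

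**Proof :** Lemma 9 gives the positivity statements. It also shows that

$$Z_T(s)=T^{-1/2}\sum_{t<T}\big(g(|s-V_t|)-\lambda(s)\big)$$

converges in distribution to $Z$ in $C[0,1]$. Take integers $T=\lambda_*^{-1}\log N+u\sqrt{\log N}+O(\log\log N)$. By Lemma 8(a), for any initial states,

$$S(T)=\min_s\big(T\lambda(s)+\sqrt T Z_T(s)\big)+O_{\Pr}(1)=T\lambda_*+\sqrt T\min_{\mathcal M}Z_T+o_{\Pr}(\sqrt T).$$

The second equality uses the continuity of $\lambda$ and the tightness of $Z_T$. Since $-Z$ has the law of $Z$, the ratio $(S(T)-\log N)/\sqrt{\log N}$ converges in distribution to $\lambda_*(u-Y)$.

Lemma 6(b), with $r=\lceil3\log\log N\rceil$, now gives (b). For the initial weights in (a), Lemma 8(b) gives the matching upper bound $\Pr(Y\le u)$. □

**Theorem 2** *(a) Let $P$ have uncountable support and let $n$ be a positive integer. There are $C,c>0$, depending only on $P,H,\alpha_m,\alpha_M,n$, such that whenever $N\le nW$,*

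$$\pi_{\mathbf x}(\tau_A>t)\le Ce^{-ct}\qquad\text{for all }\mathbf x\text{ and all }t\ge C\log N.$$

*(b) For $N\ge3$, any width and any inputs, the initial state $(0,1,0,1,\dots)$ gives*

$$\tau_A\ge\frac{(N-1)\log(W+1)}{(2b+3)(W+1)}.$$

*Hence, for $P$ as in (a), $\sup_{\mathbf x}\mathbb E_{\mathbf x}\tau_A=O(\log N)$ if and only if $N/W$ stays bounded.*

**Proof :** Part (a) is Lemma 6(a) at times when $Ne^{-ct}<1$.

For (b), let $t=\tau_A\ge1$ and $u=(W+1)t/(N-1)$. One step adds at most $2(W+1)b$ to the total dose. Proposition 4 and Jensen's inequality give $3t\ge(N-1)e^{-2bu}$. Thus $W+1\le3ue^{2bu}\le e^{(2b+3)u}$, which is (b).

If $N/W\to\infty$, the bound in (b) divided by $\log N$ tends to infinity. To see this, treat $W\ge\sqrt N$ and $W<\sqrt N$ separately. □

The constant can sometimes be computed. Take $W=N-1$, $\alpha=1/2$, $H(s)=2-2^s$, and a bounded input density symmetric about $1/2$. Then $g(r)=(1-r)\log2$, and $\mathbb EV_0=1/2$ by symmetry. So $\lambda_*=\frac12\log2$, and the leading term in Theorem 1 is $2\log_2N$.

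The idea of the proof is as follows. A bounded number of favourable inputs orders the chain on a coarse scale. The remaining disorder at neuron $i$ has size about $e^{-S_i}$, while adjacent weights of an ordered chain differ by about $1/N$. Coarse order survives with a probability bounded below independently of $N$, so organisation occurs when the smallest dose reaches about $\log N$. Meanwhile the winners follow those of (2), and the doses obey a central limit theorem.

## 3 Proving Self-Organisation

We assume the hypotheses of Theorem 2(a). Constants never depend on $N$, $W$, the state or the starting time. In estimates, $C$ and $c$ denote positive constants that may change from line to line.

A step *at level* $\xi\in\operatorname{supp}P$ is one with $|\omega-\xi|\le\eta$. A *run* is a sequence of steps at one level. An outcome can be *forced* if a rule, choosing levels from a fixed finite set according to the past, guarantees it within a bounded number of steps for every small enough $\eta$. The rule is then followed with probability at least a positive constant. We always choose $\eta$ last. Favourable input sequences are the method of [3, 8, 9]. Here their length and precision must be independent of $N$.

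Let $Q$ be the set of points all of whose left and right neighbourhoods contain uncountably many points of the support. All but countably many points of the support lie in $Q$, so each point of $Q$ is a limit of $Q$ from both sides.

An *inversion* is a pair $i<j$ with $x_i\ge x_j$, and its length is $j-i$. Let $\ell^+$ be the greatest length, or $0$ if there is no inversion. Define $\ell^-$ in the same way for the reversed chain. Thus $\mathbf X\in A$ exactly when $\ell^+=0$ or $\ell^-=0$.

**Proposition 1** *Put $a_*=\alpha_mH(15/16)$. There are $\beta_0>0$ and, for each $\theta\in(0,1)$, a number $\beta(\theta)\in(0,1)$ with these properties.*

*(a) If $|i-v|\le\frac{15}{16}(W+1)$, then $a_i\ge a_*$.*

*(b) If $|j-v|\ge|i-v|+\theta W$, then $a_j\le(1-\beta(\theta))a_i$. The same holds for the dose increments.*

*(c) If $v+W/32\le i<j$, then $a_i-a_j\ge\beta_0a_i(j-i)/W$.*

**Proof :** Part (a) is immediate, and so are (b) and (c) when $a_j=0$. Otherwise integrate the bound on $H'/H$. In (b), the two arguments of $H$ enclose an interval of length $\theta/4$ in $[\theta/4,1)$. In (c), both are at least $1/64$, and $(j-i)/W\le n$. The claim about doses follows from the convexity of $-\log(1-a)$. □

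**Proposition 2** *Consider a run of at most $m$ steps at level $\xi$, started from $\mathbf x^0$.*

*(a) Every winner $v$ satisfies $|x_v^0-\xi|\le\min_i|x_i^0-\xi|+(3m+2)e^{bm}\eta$.*

*(b) Let $\kappa,\theta>0$ and suppose that all $|x_i^0-\xi|\ge\kappa$. For small $\eta$, every winner is within $\theta W$ of the first.*

**Proof :** Put $r_i=|x_i-\xi|$ and $r=\min_i r_i$. A winner has $r_v\le r+2\eta$. Also

$$r(t+1)\le(1-\alpha(t))r(t)+2\eta,\qquad r_i(t+1)\ge(1-\alpha(t))r_i(t)-\eta.$$

Iterating gives (a). In (b), after the first step, a neuron at distance at least $\theta W$ from the first winner has $r_i\ge r+\beta(\theta)\alpha_m\kappa-4\eta$. Apply (a) to the remaining steps. □

Fix $c_0<\dots<c_{2n+2}$ in $Q$, with gaps at least $4\kappa_0>0$.

**Lemma 1** *From any state we can force that, for some $1\le j\le2n+1$, all weights are at distance at least $\kappa_0$ from $c_j$.*

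**Proof :** Divide the chain into at most $2n$ groups of at most $\lceil W/2\rceil$ consecutive neurons. Choose $m$ with $(1-a_*)^m\le\kappa_0/2$. For $j=1,2,\dots$, stop if $c_j$ has the required property, and otherwise make $2nm$ steps at level $c_j$.

Some group wins at least $m$ times, and all its weights end within $\kappa_0$ of $c_j$. The groups selected earlier began this run with weights at most $c_{j-1}+\kappa_0$, so by Proposition 2(a) they did not win. The selected groups are therefore distinct, and we stop by $j=2n+1$. □

We next describe how to move the winner along the chain. Fix a *centre* $c\in Q$ and suppose that all weights $x_i^0$ are at distance at least $\kappa\in(0,1)$ from it. Count doses from this moment and write $z_i=x_i-c$. As long as all inputs are within $\delta$ of $c$, equation (1) gives

$$|z_i-e^{-S_i}z_i^0|\le\delta,\qquad\text{where }\kappa\le|z_i^0|\le1.\tag{3}$$

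Fix $0<\theta\le1/100$, and put $\beta=\beta(\theta)$, $\Lambda=\log(8/\kappa)$, $q=\lceil3W/4\rceil$ and $K=2n+3$. Choose thresholds $E_k$ and levels $c\pm e^{-D_k^\pm}\in Q$ with

$$E_{K+1}\ge\Lambda/\beta,\qquad E_{k+1}+b+2\Lambda\le D_k^\pm\le E_k-3\quad(1\le k\le K).\tag{4}$$

These are chosen in order of decreasing $k$, and each can be taken as large as we wish. Put $m_k=\lceil2E_{k+1}/a_*\rceil$.

**Definition 1** A *sweep* consists of the following stages.

*Stage 0.* Run at level $c$. Let $v_0$ be the first winner, and let $u_1$ be a neuron at distance $\lceil W/2\rceil$ from it. Stop when $S_{u_1}\ge E_1$.

*Stage $k\ge1$.* At its start let $B_k=\{i:S_i\ge E_k\}$, with least element $l_k$ and greatest element $r_k$. Let $u$ have the least dose in $B_k$. Take the level $\xi=c\pm e^{-D_k^\pm}$ on the same side of $c$ as $x_u$, and write $|\xi-c|=\delta=e^{-D}$. The *probes* are $\max(l_k-q,1)$ if $l_k>1$, and $\min(r_k+q,N)$ if $r_k<N$. Run at level $\xi$ until a probe has dose at least $E_{k+1}$. No step is made if this already holds.

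A completed stage enlarges $B_k$ by at least $q$ neurons, or adds an end of the chain to it. Fewer than $K$ stages with $k\ge1$ can therefore be completed.

**Lemma 2** *Stage 0 takes at most $m_0$ steps. Let $k\ge1$, and suppose that each stage $j<k$ took at most $m_j$ steps. The following hold, with doses and weights evaluated at the start of stage $k$.*

*(a) There is an interval $J$, containing all earlier winners and all neurons within $W/8$ of $v_0$, on which $S_i\ge S_u+\Lambda$. All earlier inputs are within $e^{-S_u-\Lambda}$ of $c$, and $S_u\le E_1+b$.*

*(b) We have $B_k=[l_k,r_k]$, and $|z_i|\le2e^{-E_k}\le\delta/4$ on $B_k$. Call $i$ deep if $i\in J$ or $l_k+\theta W\le i\le r_k-\theta W$, or if $i$ lies between these two sets. Deep neurons have $|z_i|<|z_u|$.*

*(c) In the first $m_k$ steps of stage $k$, no winner is deep, and every winner has $S_v\ge D-\Lambda$.*

*(d) Call a winner terminal if it lies to the right of $J$ and $r_k=N$, or to the left of $J$ and $l_k=1$. The stage ends within $m_k$ steps unless one of them has a terminal winner. Such a winner lies in $B_k$, within $\theta W$ of an end.*

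**Proof :** The length of stage 0 follows from Propositions 2(b) and 1(a). By Proposition 1(b), neurons within $W/8$ of $v_0$ end it with dose at least $S_{u_1}/(1-\beta)\ge S_{u_1}+\Lambda$. So (a) holds for $k=1$ when $\eta$ is small.

Assume (a) for $k$. Doses do not increase as we move away from $J$, so $B_k$ is an interval. Consider a neuron $i$ to the right of $J$ with $i\le r_k-\theta W$, or to the left of $J$ with $i\ge l_k+\theta W$. By Proposition 1(b), $S_i\ge S_u/(1-\beta)\ge S_u+\Lambda$. These neurons and those of $J$ include all deep neurons. For any of them, (3) gives

$$|z_i|\le\tfrac14\kappa e^{-S_u},\qquad\text{whereas}\qquad|z_u|\ge\tfrac78\kappa e^{-S_u}.$$

The bound on $B_k$ also follows from (3). This proves (b).

The weight $x_u$ lies between $c$ and $\xi$. It is closer to $\xi$ than any of these weights, by at least $\frac12\kappa e^{-E_1-b}$. By Proposition 2(a), none of these neurons wins, and every winner has $|z_v|\le2\delta$. Then (3) gives $\kappa e^{-S_v}\le3\delta$. This proves (c).

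Suppose that the stage makes a step, so the probes have dose below $E_{k+1}$. A winner to the right of $J$ exceeds $r_k-\theta W$. If $r_k<N$, it lies before the right probe, because $S_v>E_{k+1}$. It is thus within $q+\theta W\le\frac{15}{16}(W+1)$ of that probe, and adds at least $a_*$ to its dose. The left side is symmetric. This proves (d).

An empty stage preserves (a). After any other stage, some probe has dose in $[E_{k+1},E_{k+1}+b]$. The interval spanned by $J$ and the new winners has doses at least $D-\Lambda$, and all inputs so far are within $2\delta$ of $c$. By (4), part (a) holds for $k+1$. □

Call a sweep *directed* if $v_0\le1+W/8$. Then $1\in J$, so no winner is terminal while $r_k<N$. We stop a directed sweep at the start of the first stage with $r_k=N$. At that moment all doses are at least $E_{K+1}$ and all $|z_i|\le2e^{-E_{K+1}}$. We may take $u=N$, so

$$|z_i|<|z_N|\qquad\text{for }i\le N-\theta W.\tag{5}$$

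Sweeps directed from the other end are symmetric.

**Lemma 3** *Let $\theta_0>0$. From any state we can force the following outcome. All weights lie in $[c_0+\kappa_0,c_{2n+2}-\kappa_0]$, and either all the largest or all the smallest weights belong to neurons within $\theta_0W$ of one end.*

**Proof :** Apply Lemma 1 and start a sweep with centre $c_j$. Consider a non-empty stage $k\ge1$.

If some weight is within $\delta/2$ of $\xi$, Proposition 2(a) and Lemma 2(b) show that no winner lies in $B_k$. Hence none is terminal. Otherwise, Proposition 2(b) keeps all winners within $\theta W$ of the first. Then none is terminal unless the first is within $2\theta W$ of an end.

Fewer than $K$ stages can be completed. So some stage begins with no weight within $\delta/2$ of $\xi$, and has its first winner within $2\theta W$ of an end. Regard that step as the first step of a new sweep, with centre $\xi$, with $\kappa=\delta/2$ and with $\theta\le\theta_0$. The new sweep is directed, and (5) locates the extreme weights. If the thresholds of both sweeps are large, all weights end within $\kappa_0$ of $c_j$. □

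**Lemma 4** *Given $c\in Q$, $\kappa\in(0,1)$ and $\varepsilon,\Gamma>0$, there is $\theta_0>0$ with the following property. Suppose that all $x_i^0\ge c+\kappa$, and that the smallest weights have indices at most $1+\theta_0W$. Then we can force both of these outcomes.*

*(a) At the end, every dose has grown by at least $1$, all weights are within $\varepsilon$ of $c$, and $\ell^+\le\varepsilon W$.*

*(b) For each neuron $s\ge1+W/4$, there is a moment at which every inversion $(i,j)$ with $|i-s|\le W/32$ satisfies $\Gamma(j-i)/W\le x_i^0-x_j^0$.*

**Proof :** Use a directed sweep with $\theta=1/100$ and $\theta_0\le\theta$. Only levels above $c$ occur, so we may take $E_k=D_k^++3$. We also require

$$\beta E_k\ge b(1+m_k)+3+\Lambda\qquad(1\le k\le K).\tag{6}$$

Put $u_0=v_0$, and for $k\ge1$ let $u_{k+1}$ be the probe of stage $k$.

*Position of the winners.* We claim that the winners of stage $k$ are within $\theta W$ of $u_k$. We also claim that, if $u_{k+1}<N$, this stage lasts at least $E_{k+1}/b$ steps and ends with $S_{u_{k+1}}\le E_{k+1}+b$.

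Both claims hold for $k=0$. If stage $k\ge1$ is performed, then $u_k<N$, so the stage starts with $S_{u_k}\le E_k+b$. Proposition 1(b) and (6) give, throughout the stage,

$$S_j\le(1-\beta)(E_k+b)+bm_k\le D_k^+-\Lambda\qquad(j\ge u_k+\theta W).\tag{7}$$

The inequality is strict at the start. Hence $u_k\le r_k<u_k+\theta W$, and Lemma 2(c) gives the first claim. If $u_{k+1}<N$, then $u_{k+1}\ge u_{k-1}+5W/4$. This neuron was therefore not updated before stage $k$, which gives the second claim.

*Removal of inversions.* Let $I_k$ be the set of neurons in $[u_k+W/16,\ u_{k+1}+W/8]$. At the end of stage $k$, each $i\in I_k$ is at least $W/32$ to the right of all winners so far, and $S_i\ge a_*E_{k+1}/b$. If $u_{k+1}=N$, the dose bound follows from $S_i\ge S_N$. Otherwise it follows from Proposition 1(a) and the length of the stage.

Let $j>i$. By (3) and (7), we have $x_j-\omega\ge\frac\kappa2e^{-S_j}$ at every step so far. In stage 0 this holds for every $j$ if $\eta$ is small. Multiply identity (12) of the Appendix by $e^{S_i(t+1)}$ and sum over time. Since $a_i\ge a_j$ at each step, we obtain

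$$e^{S_i}(x_j-x_i)\ge x_j^0-x_i^0+\frac\kappa2\sum_t\big(a_i(t)-a_j(t)\big).\tag{8}$$

Now use Proposition 1(c) and $\sum_ta_i\ge(1-\alpha_M)S_i$. With $\gamma=\kappa\beta_0(1-\alpha_M)a_*/(2b)$, every inversion with $i\in I_k$ at the end of stage $k$ satisfies

$$\gamma E_{k+1}(j-i)/W\le x_i^0-x_j^0\le1.\tag{9}$$

The intervals defining consecutive sets $I_k$ overlap by $W/16$, and the last one reaches $N$. Thus (b) holds once $\gamma E_{K+1}\ge\Gamma$.

*Coarse order.* Let $\ell_k$ be the greatest length of an inversion with $i\le u_k+W/8$ at the start of stage $k$. The winners of that stage also lie below $u_k+W/8$. Proposition 3(a) and (9) therefore give

$$\ell_{k+1}\le\max\big(2^{m_k}\ell_k,\ W/(\gamma E_{k+1})\big).$$

Choose $E_{K+1},\dots,E_2$ in turn so that $2^{m_k+\dots+m_K}\le\varepsilon\gamma E_k$. Then choose $\theta_0$ with $5\theta_0\,2^{m_1+\dots+m_K}\le\varepsilon$. None of these choices involves $E_1$.

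For small $\eta$, the winners of stage 0 are at most $1+2\theta_0W$. If $i\le u_1+W/8$ and $j-i\ge5\theta_0W$, then $a_i-a_j\ge\beta(\theta_0)a_*$ throughout that stage. For large $E_1$, (8) shows that $(i,j)$ is not an inversion at its end. Hence $\ell_1\le5\theta_0W$.

When the sweep stops we have $\ell^+=\ell_k\le\varepsilon W$. The rest of (a) holds if $E_{K+1}$ is large. □

Reflecting the indices, the weights, or both, gives four versions of Lemma 4. Two produce small $\ell^+$ and two produce small $\ell^-$. Put $G=\max|H'|/H(1/2)$ and consider the condition

$$x_i-x_j\le G(j-i)/W+\mu\qquad\text{for all }i<j.\tag{10}$$

**Lemma 5** *(a) For every $\varepsilon>0$ we can force $\min(\ell^+,\ell^-)\le\varepsilon W$ from any state.*

*(b) There are $M,p,\theta_1>0$, with $2^M\theta_1\le1/2$, such that every block of $M$ steps is good with conditional probability at least $p$, in the following sense. A good block adds at least $1$ to every dose. If it starts with $\ell^+\le\theta_1W$, and (10) holds throughout it, then it ends with $\ell^+\le2^M\mu W$. The same holds for the reversed chain.*

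**Proof :** For (a), apply Lemma 3 and then the appropriate version of Lemma 4, with centre $c_0$ or $c_{2n+2}$.

For (b), follow this by a second application of Lemma 4, from the opposite end and with the other centre. Take $\Gamma=G+1$ both times. Take the first $\varepsilon$ smaller than $\kappa_0$ and than the $\theta_0$ of the second application, so that its hypotheses hold. Let $M$ bound the total length. Call a block good if the inputs follow this rule, any remaining steps being arbitrary. Put $\theta_1=2^{-M}/(32(M+1))$.

Suppose that $\ell^+\le\theta_1W$ at the start. By Proposition 3(a), $\ell^+\le2^M\theta_1W$ throughout the block. In particular $x_1<x_N$, so both applications of Lemma 4 are versions producing small $\ell^+$. Between them, their parts (b) cover every neuron $s$. By (10), for each $s$ there is a moment when every inversion with both ends within $W/32$ of $s$ has length at most $\mu W$.

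Trace a final inversion $(s,s')$ backwards by Proposition 3(a). Successive ancestors share an end, so all of them lie within $(M+1)2^M\theta_1W=W/32$ of $s$. One of them therefore has length at most $\mu W$, and $s'-s\le2^M\mu W$. □

**Lemma 6** *There is a random sign $\sigma$ such that, for all $\mathbf x$ and all integers $t,T,r\ge0$:*

*(a) $\pi_{\mathbf x}\big(\ell^\sigma(\mathbf X(t))>Ne^{-ct}\big)\le Ce^{-ct}$;*

*(b) $\pi_{\mathbf x}\big(S(T)\ge\log N+r,\ \tau_A>T+r\big)\le Ce^{-cr}$.*

**Proof :** Put $R_j=R+\lfloor j/(2M)\rfloor$, with $R$ so large that $\sum_{j\ge0}(1-p)^{R_j}\le1/2$. Put $C_1=e\,2^{M(R+1)}$. Choose $j_0\ge1$ with $C_1e^{-j_0/2}\le\theta_1$, and let $\varepsilon=\theta_12^{-M(R_0+\dots+R_{j_0})}$.

A *trial* opens with an attempt at Lemma 5(a). This takes at most $M_0$ steps and succeeds with probability at least $p_0>0$. The trial then continues in blocks of $M$ steps. It is abandoned if the opening fails, or if $R_j$ bad blocks occur in a row after exactly $j$ good ones. A new trial then begins. Each trial lasts for ever with conditional probability at least $p_0/2$.

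Suppose that an opening succeeds at time $t_0$, say with $\ell^+\le\varepsilon W$. Let $t_j$ be the end of the $j$th good block. By Proposition 3(a), $\ell^+\le\theta_1W$ until $t_{j_0}$ or abandonment. As long as $\ell^+\le W/2$, Proposition 3(b) gives (10) with

$$\mu=\mu(t)=\max_ie^{-(S_i(t)-S_i(t_0))}.$$

During the $j$th good block $\mu\le e^{1-j}$, so $\ell^+\le2^Me^{1-j}W$ at time $t_j$. At most $MR+j/2$ steps pass before $t_{j+1}$ or abandonment. During them

$$\ell^+\le C_1e^{-j/2}W.\tag{11}$$

By induction, $\ell^+\le\theta_1W$ throughout the trial, and (11) holds for every $j\ge1$.

The number of blocks up to the next good one is conditionally dominated by a geometric variable $\nu$ of parameter $p$. Let $\Delta$ be the duration of a trial. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[e^{\zeta\Delta};\text{ abandoned after }j\text{ good blocks}\big]\le e^{\zeta M_0}\big(\mathbb Ee^{2\zeta M\nu}\big)^{(j+1)/2}(1-p)^{R_j/2}.$$

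A failed opening contributes at most $e^{\zeta M_0}$ in addition. These bounds are summable for some $\zeta=\zeta_0>0$. For $\zeta\le\zeta_0$ we have $e^{\zeta\Delta}\le1+(\zeta/\zeta_0)e^{\zeta_0\Delta}$. Hence $\mathbb E[e^{\zeta\Delta};\text{ abandoned}]\le1-p_0/4$ for a small constant $\zeta$.

From now on let $t_j$ refer to the trial that lasts for ever, and let $\sigma$ be its orientation. Summing over the number of earlier trials gives $\mathbb Ee^{\zeta t_j}\le C^{j+1}$. Take $j$ to be a small multiple of $t$. Markov's inequality and (11) then prove (a).

For (b), we may assume that $r$ is large. We have $t_0\le r/(2b)$ except with probability $Ce^{-cr}$. If also $S(T)\ge\log N+r$, then $T\ge t_0$ and $\mu(T)\le e^{-r/2}/N$. The next complete good block then gives $\ell^\sigma<1$. The probability that the current trial continues through $[T,T+r]$ without such a block is at most $Ce^{-cr}$. □

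## 4 Proving the Limit Law

We now assume the hypotheses of Theorem 1, and extend the inputs to negative times. Start (2) at time $t-m$ from $y\equiv1$ and from $y\equiv0$. Denote the resulting winners at time $t$ by $V^-_{t,m}$ and $V^+_{t,m}$ respectively.

The next proof uses the splitting argument of Dubins and Freedman [5]. The monotonicity it needs is a pathwise counterpart of the cooperativity of the mean dynamics noted by Sadeghi (see [4]).

**Lemma 7** *There is a stationary sequence $V_t$, a function of the inputs up to time $t$, with*

$$V^-_{t,m}\le V_t\le V^+_{t,m},\qquad\mathbb E(V^+_{t,m}-V^-_{t,m})\le Ce^{-cm}.$$

*The winner at time $t$ of any chain (2) started at time $t-m$ lies between the same bounds.*

**Proof :** We have $y^{\rm new}(s)-\omega=(1-\alpha\bar h(|s-V|))(y(s)-\omega)$. Both factors grow in absolute value as $s$ moves away from $V$, so $y^{\rm new}$ is non-decreasing.

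Let $y\le z$, so that their winners satisfy $V_y\ge V_z$. If $y(s)\ge\omega$, then $s\ge V_y\ge V_z$. If $z(s)<\omega$, then $s\le V_z\le V_y$. In both cases the product formula gives $y^{\rm new}(s)\le z^{\rm new}(s)$. In the remaining case $y^{\rm new}(s)<\omega\le z^{\rm new}(s)$. So the update preserves pointwise order. The last assertion follows, and the intervals $[V^-_{t,m},V^+_{t,m}]$ are nested in $m$.

Fix $\bar c\in Q$. Put $r=\lceil2/\rho\rceil$ and $s_j=\min(j\rho/2,1)$, and choose $\xi_1<\dots<\xi_{r+1}=\bar c$ in $Q$. We force $y(s_j)\le(\xi_j+\xi_{j+1})/2$ for $j=1,\dots,r$ in turn, by a run at level $\xi_j$. In such a run $V\ge s_{j-1}$, because for $j>1$ the weight $y(s_{j-1})$ stays below the inputs when $\eta$ is small. Whenever $y(s_j)\ge\omega$, we also have $V\le s_j$, so $y(s_j)$ moves at least a fraction $\alpha H(1/2)$ of the way to the input. A bounded run therefore suffices.

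Thus we can force $y\le\bar c$ everywhere, and symmetrically $y\ge\bar c$. Each takes a fixed number $M'$ of steps and has probability at least some $p'>0$. Let $f_m(y)$ be the mean winner after $m$ steps from $y$. It is non-increasing in $y$, so

$$f_{m+M'}(0)\le p'f_m(\bar c)+(1-p')f_m(0),\qquad f_{m+M'}(1)\ge p'f_m(\bar c)+(1-p')f_m(1).$$

Subtraction gives the exponential bound. Define $V_t$ as the almost sure common limit of $V^\pm_{t,m}$. □

**Lemma 8** *Let $T=O(\log N)$.*

*(a) Uniformly in the initial state,*

$$\mathbb E\,\Big|S(T)-\min_s\sum_{t<T}g(|s-V_t|)\Big|\le C.$$

*(b) For the initial weights of Theorem 1(a),*

$$\Pr\big(\tau_A\le T,\ S(T)\le\log N-3\log\log N\big)\to0.$$

**Proof :** The hypotheses give $h(i,v)=\bar h(|i-v|/N)+O(1/N)$, and $\bar h$ is Lipschitz. Identify a state with the step function $\bar x(s)=x_{\lceil Ns\rceil}$, and write $\ell=\ell^+$.

If $x_i<\omega$, then $x_v\ge x_i$, so $i\le v+\ell$. If $x_i\ge\omega$, then $x_v\le x_i$, so $i\ge v-\ell$. Hence $v/N$ is within $(\ell+1)/N$ of $\mathrm{Leb}\{\bar x<\omega\}$. Since the density is bounded, every state $y$ of (2) satisfies

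$$\mathbb E_\omega|v/N-V(y,\omega)|\le C\|\bar x-y\|_1+(\ell+1)/N.$$

One step with a common input increases $\|\bar x-y\|_1$ by at most $C(|v/N-V|+1/N)$.

At time $t-m$, start (2) from the running maximum $y_i=\max_{j\le i}x_j$, with $y_i=0$ for $i\le0$. Since $y_{i-\ell-1}\le x_i\le y_i$, the initial distance is at most $(\ell+1)/N$. The value of $\ell$ at most doubles per step. Iterating the two estimates and using Lemma 7 gives

$$\mathbb E\big[\,|v(t)/N-V_t|\ \big|\ \mathbf X(t-m)\big]\le C^{m+1}\,\frac{\ell^+(\mathbf X(t-m))+1}{N}+Ce^{-cm}.$$

The same holds for the reversed chain.

Put $\tilde v=v/N$ if $\sigma=+$, and $\tilde v=(N+1-v)/N$ otherwise. For $m\le t/2$, Lemma 6(a) at time $t-m$ yields

$$\mathbb E|\tilde v(t)-V_t|\le C^{m+1}(e^{-ct}+1/N)+Ce^{-cm}.$$

For $t\le T$ we have $1/N\le e^{-ct}$. Taking $m$ to be a small multiple of $t$ makes the right side at most $Ce^{-ct}$. Summing over $t$ proves (a), since $g$ is Lipschitz.

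For (b), divide the chain into $\lceil\log N\rceil$ nearly equal intervals. The variables $|x_{i+1}(0)-x_i(0)|$ are bounded and 1-dependent, with a fixed positive mean. By Chebyshev's inequality, with probability tending to one their sum over each interval is at least $cN/\log N$.

Since $|S_{i+1}(T)-S_i(T)|\le CT/N$, we have $S_i(T)\le S(T)+C$ on one of the intervals. On the event in (b), Proposition 4 then gives $c(\log N)^2\le1+2T$. This is false for large $N$. □

We use two standard results from [1, Theorems 23.1 and 12.3].

- For stationary ergodic square-integrable martingale differences $d_t$, the sums $T^{-1/2}\sum_{t<T}d_t$ converge to a centred normal law of variance $\mathbb Ed_0^2$.
- Continuous processes are tight in $C[0,1]$ if they are tight at $0$ and their increments have second moments at most $C|s-s'|^{3/2}$.

**Lemma 9** *The processes $Z_T$ converge in distribution to $Z$ in $C[0,1]$. Moreover $\lambda_*>0$, and every $Z(s)$ has positive variance.*

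**Proof :** Put $\chi_t=g(|s-V_t|)-\lambda(s)$, and let $\mathcal F_t$ be generated by the inputs before time $t$. The variables $V^\pm_{t+m,m}$ are independent of $\mathcal F_t$. Lemma 7 therefore gives $|\mathbb E[\chi_{t+m}\mid\mathcal F_t]|\le Ce^{-cm}$.

Following Gordin [11], put

$$U_t=\sum_{m\ge0}\mathbb E[\chi_{t+m}\mid\mathcal F_t],\qquad d_t=\chi_t+U_{t+1}-U_t.$$

Then $U_t$ is bounded, and the $d_t$ are stationary ergodic martingale differences. Applied to linear combinations over $s$, this gives convergence of the finite-dimensional laws, with $\operatorname{Var}Z(s)=\mathbb Ed_0^2$.

The covariance of $\chi_t(s)-\chi_t(s')$ at lag $m$ is at most $C\min(|s-s'|^2,|s-s'|e^{-cm})$ in absolute value. Hence $\mathbb E|Z_T(s)-Z_T(s')|^2\le C|s-s'|^{3/2}$, which gives tightness.

If $\lambda_*=0$, Lemma 8(a) gives $S(T)=o_{\Pr}(\log N)$ whenever $T$ is a fixed multiple of $\log N$. Lemma 8(b) then contradicts Theorem 2(a). So $\lambda_*>0$.

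Suppose that $\operatorname{Var}Z(s)=0$. Then $d_t=0$, so all sums of consecutive $\chi_t$ are almost surely bounded by one constant. Force all chains (2) to satisfy $y\ge\bar c$, and then make $m$ steps at a level $\xi\in Q$ below $\bar c$. For small $\eta$, all these steps have $V_t=0$. As $m$ is arbitrary, $g(s)=\lambda(s)$. Symmetrically, $g(1-s)=\lambda(s)$.

The function $g$ is strictly decreasing where it is positive. It follows that $s=1/2$ and $\lambda(1/2)=g(1/2)>0$, and then that $V_0\in\{0,1\}$ almost surely.

However, after the $m$ steps above, every chain satisfies

$$y(1/4)-\xi\le e^{-mg(1/4)}+\eta,\qquad y(1/2)-\xi\ge(\bar c-\xi)e^{-mg(1/2)}-\eta.$$

Since $g(1/4)>g(1/2)$, we can choose $\xi+\delta\in Q$ close to $\xi$, and then $m$ and $\eta$, so that the first bound is below $\delta/2$ and the second is above $2\delta$. A step at level $\xi+\delta$ then has $V_t\in[1/4,1/2]$. This has positive probability, a contradiction. □

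## 5 Conclusion

Under the assumptions of Theorem 1, the organisation time is governed by the neurons that are updated least. Their mean dose per step fixes the leading term, and the fluctuations of their doses give the limit law. Nothing changes in this description when the width falls below $N/2$. By Theorem 2, logarithmic time is lost exactly when $W/N$ is not bounded below.

Theorem 2 contains the theorem of [9] whenever the inputs have a density and the gains stay away from $1$. Input laws with finite or countable support are not covered here. For a reduced width neighbourhood with $H(1)>0$, we obtain the order $\log N$ but not the limit law. The constants in Theorem 2(a) deteriorate rapidly with $n$ and have not been optimised.

## Appendix

Both propositions use the following consequence of (1), a form of the computation in the Appendix of [9]. Primes denote weights after one step.

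$$x_j'-x_i'=(1-a_i)(x_j-x_i)+(a_i-a_j)(x_j-\omega).\tag{12}$$

**Proposition 3** *(a) If $(i,j)$ is an inversion after a step with winner $v$, then one of $(i,j)$, $(v,j)$, $(i,v)$ was an inversion of length at least $(j-i)/2$ before it. We call that pair an ancestor of $(i,j)$. In particular, $\ell^+$ at most doubles in one step.*

*(b) If $\ell^+\le W/2$ at times $t_0,\dots,t-1$, then (10) holds at time $t$ with $\mu=\max_ie^{-(S_i(t)-S_i(t_0))}$.*

**Proof :** Consider one step and a pair $i<j$. By reflecting both indices and weights, we may assume that $|i-v|\le|j-v|$. Then $a_i\ge a_j$ and $j-v\ge(j-i)/2$. The last term of (12) can be negative only if $x_j<\omega$. In that case $x_v\ge x_j$, because $v$ wins, so $(v,j)$ is an inversion. This proves (a).

For (b), a negative last term implies $|i-v|\le j-v\le W/2$. Then $a_i-a_j\le a_iG(j-i)/W$. Put $F=x_i-x_j-G(j-i)/W$. Whatever the sign of the last term, (12) gives

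$$F'\le(1-\max(a_i,a_j))F.$$

Since $F\le1$ at time $t_0$, iteration proves (b). □

**Proposition 4** *If $\mathbf X(t)\in A$, then*

$$\sum_{i<N}e^{-S_i(t)}\,|x_{i+1}(0)-x_i(0)|\le1+2t.$$

**Proof :** By (12),

$$|x'_{i+1}-x'_i|\ge(1-a_i)|x_{i+1}-x_i|-|a_i-a_{i+1}|.$$

Iterate in time and sum over $i$. At each step $\sum_i|a_i-a_{i+1}|\le2$, and a monotone state has $\sum_i|x_{i+1}-x_i|\le1$. □
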